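# Efficient semiparametric regression of mean residual life with $n^\alpha$ covariates, for every $\alpha<1$

Claude

*Autonomous unpublished manuscript*

**Abstract.** The benefit of a kidney transplant can be measured by the gain in mean residual life. Zhao, Ma, Lin and Li (2023) model this gain through $d$ linear indices of $p$ covariates, and prove that the index coefficients can be estimated semiparametrically efficiently when $p$ is fixed. We construct an estimator that remains efficient when $p$ grows almost as fast as the sample size $n$. No sparsity is assumed, and the joint law of the covariates, the transplant time and the censoring time is unknown. For hazards with Lipschitz gradients, every linear contrast is estimated efficiently when $p\le n^\alpha$, for any $\alpha<1$ and any $d$, at all coefficients outside a set of Gaussian measure $O(1/n)$. We also determine the worst case. Let the hazards have smoothness $s\ge2$ and the covariate means in the risk sets smoothness $\nu\ge1$, with $s+\nu>d$. Up to logarithmic factors, the minimax rate for a coefficient is then $n^{-1/2}+(p/n)^{(s+\nu)/2}$, and uniformly efficient estimation is possible exactly up to $p=n^{1-1/(s+\nu)}$.

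**Keywords:** mean residual life; kidney transplant; semiparametric efficiency; diverging dimension; minimax rate.

## 1. Introduction

Donor kidneys are scarce, so an allocation system needs to know how much each candidate would gain from a transplant. Zhao, Ma, Lin and Li (2023), hereafter ZMLL, compare mean residual life with and without a transplant, letting both depend in an unspecified way on a few linear indices of the covariates. Their main theorem, Theorem 2 of their supplement, gives a root-$n$ consistent, asymptotically normal and semiparametrically efficient estimator of the index coefficients. The number $p$ of covariates is fixed in that theorem, and their registry analysis uses nine covariates for 43,140 patients. A credible comparison may have to adjust for many more, with no assurance that most of them are irrelevant. We ask how large $p$ can be.

Index models for censored outcomes with fixed $p$ were studied by Xia, Zhang and Xu (2010) and Sun et al. (2019). Zhao, Ma and Lu (2022) obtained efficiency, building on Ma and Zhu (2013). Results for large $p$ use additional structure. Ding, Qian and Wang (2020) proved consistency under sparsity. For uncensored single-index models, Eftekhari, Banerjee and Ritov (2021) and Sawaya, Uematsu and Imaizumi (2024) developed inference under elliptical or Gaussian designs. Xu et al. (2026) studied efficiency under Gaussian designs, with inference for contrasts in dimensions below $n^{1/2}$.

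Even for smooth parametric estimating equations, the plug-in estimator can fail at $p\asymp n^{1/2}$. Lin et al. (2024) showed that the jackknife extends the range to about $n^{2/3}$. For general functionals of smoothness $s$ of a $p$-dimensional parameter, the threshold is $n^{1-1/s}$ (Koltchinskii and Li, 2023). We know of no published efficiency result for an index model with unknown link and unknown design beyond $p\asymp n^{1/2}$ without sparsity.

We prove three results for the model of ZMLL.

1. For any $\alpha<1$, our estimator is efficient when $p\le n^\alpha$, except on a set of coefficients of Gaussian measure $O(1/n)$. The hazards need only have Lipschitz gradients. The covariate density and the censoring and transplant mechanisms need no smoothness in the covariates.
2. Suppose the hazards have smoothness $s\ge2$ and the risk-set means of the covariates have smoothness $\nu\ge1$, with $s+\nu>d$. Then the estimator is efficient at every coefficient when $p\le n^{1-1/(s+\nu)}/(\log n)^{O(1)}$. The orders of differentiability assumed by ZMLL correspond to $s=3$ and $\nu=2$, which gives the exponent $4/5$.
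3. Over that smoothness class, no estimator is uniformly root-$n$ consistent once $p\gg n^{1-1/(s+\nu)}\log n$. Thus the exponent in the second result is sharp, and the exceptional set in the first cannot be removed.

Several ingredients come from earlier work. Projection within risk sets is due to McKeague and Sasieni (1994), and the product form of the resulting bias to Donald and Newey (1994). Estimating Taylor polynomials from independent subsamples follows Robins et al. (2008) and Koltchinskii and Li (2023); see Bonhomme et al. (2026) for related corrections in parametric moment models. We combine this with the tree formula for an inverse map (Bass, Connell and Wright, 1982) and a stochastic Neumann series (Agarwal, Bullins and Hazan, 2017). That typical projections are regular goes back to Kaufman (1968), whose Fourier averaging we adapt, and to Hall and Li (1993). The lower bound perturbs two nuisance functions together, as in Robins et al. (2009), with oscillations in a hidden direction, as in Diakonikolas, Kane and Stewart (2017).

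Section 2 describes the model, Section 3 constructs the estimator, and Section 4 discusses limitations. The Supplement contains the conditions, the theorems and their proofs.

## 2. Semiparametric regression of mean residual life with many covariates

Let $T$, $W$ and $C\le\tau$ be the times from waitlisting to death, transplant and censoring, and let $X\in\mathbb R^p$ be the covariates. Given $(X,W,C)$, the hazard of $T$ at time $t\le\tau$ is
$$
\lambda_N(t,\beta^TX)I(W>t)+\lambda_T(t-W,\beta^TX,W)I(W\le t).\tag{1}
$$
A hazard and its mean residual life function satisfy $\lambda=(\partial_tm+1)/m$, so (1) is the hazard form of the mean residual life model of ZMLL. We call the law of $(X,W,C)$ the *design*. It is unknown, and $W$ and $C$ may depend on $X$. For each of $n$ independent patients we observe $X$, $Z=T\wedge C$, $\Delta=I(T\le C)$, and $W$ if $W<Z$. The dimension $p$ and the law may change with $n$, while $d$ and $\tau$ are fixed.

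As in ZMLL, the upper $d\times d$ block of $\beta$ is the identity and $X=(X_u^T,X_l^T)^T$. Let $\theta\in\mathbb R^q$, $q=(p-d)d$, be the vectorized lower block, with true value $\theta_0$. Put
$$
\mathbb X=\mathbf I_d\otimes X_l,\qquad U(\theta)=\beta^TX=X_u+\mathbb X^T\theta,\qquad U=U(\theta_0).
$$

Throughout, $k=\lceil\log n\rceil$. Divide $[0,\tau]$ into $\lceil k\sqrt n\rceil$ intervals $\mathcal W_j$ of common length $b$, with left endpoints $w_j$. Stratum $0$ holds the follow-up before transplant. Stratum $j\ge1$ holds the follow-up after a transplant in $\mathcal W_j$, with the clock reset. For $0<t\le\tau$ define
$$
\begin{aligned}
Y_0(t)&=I(t\le Z\wedge W),& N_0(t)&=\Delta I(Z\le t\wedge W),\\
Y_j(t)&=I(W\in\mathcal W_j,\ W+t\le Z),& N_j(t)&=\Delta I(W\in\mathcal W_j,\ W<Z\le W+t).
\end{aligned}
$$
Set $\pi_0=1$ and $\lambda_0=\lambda_N$, and set $\pi_j=b$ and $\lambda_j=\lambda_T$ for $j\ge1$. By convention, functions attached to stratum $0$ do not depend on $w$. Time integrals without limits are over $(0,\tau]$.

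The processes $M_j(t)=N_j(t)-\int_0^tY_j(t')\lambda_j(t',U,W)\,dt'$ are martingales. For $j=0$ the filtration is generated by $(X,W,C)$ and the pre-transplant history up to $t$. For $j\ge1$ it is generated by $(X,W,C)$ and the history up to $W+t$. For a family of processes $f=(f_j)$ write
$$
\|f\|^2=\sum_jE\int Y_j(t)|f_j(t)|^2dt .
$$
We use $|\cdot|$ for Euclidean and operator norms.

## 3. A semiparametrically efficient estimator in growing dimension

Let $\psi_j=\nabla_u\log\lambda_j$. Define the risk-set means
$$
\mu_0(t,u)=E\{X_l\mid U=u,Y_0(t)=1\},\qquad \mu_j(t,u,w)=E\{X_l\mid U=u,W=w,Y_j(t)=1\}.
$$
The efficient score and information (Section S1) are
$$
S=\sum_j\int\psi_j(t,U,W)\otimes\{X_l-\mu_j(t,U,W)\}\,dM_j(t),\qquad J=E(SS^T).\tag{2}
$$

The estimator uses a bound $L$, a polynomial degree $D\ge2$, and a constant $A\ge6$ that is sufficiently large in terms of $d$ and $D$. Put
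$$
\varepsilon_n=(p/n)^{1/2}+n^{-1/\max(5,2d)},\qquad \delta=k^A\varepsilon_n,\qquad h=k^{2A}\varepsilon_n .
$$
Split the sample into blocks of size $m=\lfloor n/k^5\rfloor$. Reserve one block for a pilot estimator, and $2k$ groups of $k^3+1$ blocks for bias correction. The remaining $n_b$ *main blocks* contain $n\{1-o(1)\}$ patients.

First, we compute the pilot. Let $\mathcal H$ be the class of pairs $(g_N,g_T)$ on $[0,\tau]\times\mathbb R^d$ and $[0,\tau]\times\mathbb R^d\times[0,\tau]$ that take values in $[1/L,L]$ and that, together with their $u$-gradients, are $L$-Lipschitz. Take a minimal $\varepsilon_n$-net of $\{|\theta|\le L\}$, and a minimal $\varepsilon_n$-net of $\mathcal H$ in the supremum norm over $|u|_\infty\le k$, each consisting of elements of the set it covers. Let $(\tilde\theta,\tilde\lambda)$ minimize over the product of these nets the pilot-block average of
$$
\sum_j\Big[\int Y_j(t)g_j\{t,U(\theta),W\}^2dt-2\int g_j\{t,U(\theta),W\}\,dN_j(t)\Big].\tag{3}
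$$
Put $\tilde\psi_j=\nabla_u\log\tilde\lambda_j$.

Second, we form an estimating function on each of the other blocks. Let $\chi$ be nondecreasing, equal to $0$ on $(-\infty,1/2]$ and to $1$ on $[1,\infty)$, with $r$th derivative bounded by $c^rr^{2r}$ for some constant $c$. The usual cutoff built from $e^{-1/x}$ has this property. The function $K(x)=\prod_{e=1}^d\{\chi(x_e+1)-\chi(x_e)\}$ is supported in $[-1,1]^d$, and its integer translates sum to one. Let $\phi(x)$ be the vector of monomials of degree at most $D$.

A *cell* is a pair $(j,z)$ with $z\in h\mathbb Z^d$ and $|z|_\infty\le k$. For patients $i=1,\dots,m$ of a block, set
$$
K_{ijz}=Y_{ij}(t)K\Big\{\frac{U_i(\theta)-z}h\Big\},\qquad \phi_{iz}=\phi\Big\{\frac{U_i(\theta)-z}h\Big\},
$$
$$
G_{jz}=\frac{\sum_iK_{ijz}\phi_{iz}\phi_{iz}^T}{m\pi_jh^d},\qquad
F_{jz}=\frac{\sum_iK_{ijz}X_{li}\phi_{iz}^T}{m\pi_jh^d},\qquad \chi_{jz}=\chi(k\det G_{jz}).
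$$
Define
$$
H_{ijz}=\chi_{jz}K_{ijz}\,\tilde\psi_j(t,z,w_j)\otimes(X_{li}-F_{jz}G_{jz}^{-1}\phi_{iz}),
$$
interpreted as zero when $\chi_{jz}=0$. With $H_{ij}=\sum_zH_{ijz}$, the estimating function is
$$
\hat\Psi(\theta)=\frac1m\sum_{i,j}\int H_{ij}(t,\theta)\,dN_{ij}(t).
$$
It is infinitely differentiable in $\theta$. By the normal equations, for every $\theta$ and every polynomial $P$ of degree at most $D$,
$$
\sum_iH_{ijz}\,P\{U_i(\theta)\}=0.\tag{4}
$$

Third, we estimate the terms of a series for the root of $E\hat\Psi(\theta)=0$. All functions and derivatives in this step are evaluated at $\tilde\theta$. Let $\hat\Psi_{e,0},\dots,\hat\Psi_{e,k^3}$ come from the blocks of group $e$, and put
$$
\hat B_e=\frac1k\sum_{i=0}^{k^3}\Big(\mathbf I+\frac{\partial\hat\Psi_{e,i}}k\Big)\cdots\Big(\mathbf I+\frac{\partial\hat\Psi_{e,1}}k\Big),\qquad
\hat\Gamma_{e,r}=\frac1{r!}\hat B_e\,\partial^r\hat\Psi_{e,0}.
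$$
The product for $i=0$ is the identity.

A *tree* will mean a rooted ordered tree in which no vertex has exactly one child. A tree with $l$ leaves has at most $2l-1$ vertices, and there are at most $16^l$ such trees. For a tree $\mathfrak t$ with at most $k$ leaves, number the vertices in depth-first order. Give vertex $e$ the value $\hat\Gamma_{e,r}[\xi_1,\dots,\xi_r]$, where $\xi_1,\dots,\xi_r$ are the values of its $r\ge0$ children. Let $\hat\xi(\mathfrak t)$ be the value at the root. Each factor in $\hat\xi(\mathfrak t)$ comes from a different block, so its expectation factorizes.

Finally, let $\hat\Psi_1,\dots,\hat\Psi_{n_b}$ be the main-block functions evaluated at $\tilde\theta$, with average $\bar\Psi$. The estimator and its variance estimator are
$$
\hat\theta=\tilde\theta+\hat B_{2k}\bar\Psi+\sum_{\mathfrak t:\ 2\le\text{leaves}\le k}\hat\xi(\mathfrak t),\qquad
\hat\Sigma=\frac m{n_b}\sum_{i=1}^{n_b}\{\hat B_{2k}(\hat\Psi_i-\bar\Psi)\}^{\otimes2}.\tag{5}
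$$
Theorems 1 and 2 in Section S2 give conditions under which $\sqrt n\,a^T(\hat\theta-\theta_0)/(a^T\hat\Sigma a)^{1/2}$ is asymptotically standard normal, with $a^T\hat\Sigma a$ estimating the efficiency bound $a^TJ^{-1}a$. This covers single coefficients and the index of any given patient.

## 4. Discussion

With many covariates, the index is known only to accuracy about $(p/n)^{1/2}$. The corrections in (5) remove the bias from features of the hazard at coarser scales. Finer features cause bias only if the risk-set means oscillate along with them. This explains why the threshold depends on $s+\nu$, and why it disappears for typical coefficients.

The results have limits. They concern a new estimator, not the kernel estimator of ZMLL, and the two sets of conditions are not nested. We need no smoothness or lower bound for the index density. We do require sub-Gaussian covariates, and hazards that are bounded on the study window and Lipschitz in the waiting time. The pilot is an exhaustive search and the logarithmic factors are large, so (5) establishes what is attainable and is not offered as a practical algorithm. We do not extend the pointwise limit theorem of ZMLL for the mean residual life functions. The worst-case rate for $\nu<1$ is not determined here.

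## References

Agarwal, N., Bullins, B. and Hazan, E. (2017). Second-order stochastic optimization for machine learning in linear time. *J. Mach. Learn. Res.* 18.

Bass, H., Connell, E. and Wright, D. (1982). The Jacobian conjecture: reduction of degree and formal expansion of the inverse. *Bull. Amer. Math. Soc.* 7.

Bonhomme, S., Jochmans, K., Newey, W. and Weidner, M. (2026). Higher-order Neyman orthogonality in moment-condition models. Preprint.

Davidson, K. and Szarek, S. (2001). Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces* I.

Diakonikolas, I., Kane, D. and Stewart, A. (2017). Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. *FOCS*.

Ding, S., Qian, W. and Wang, L. (2020). Double-slicing assisted sufficient dimension reduction for high-dimensional censored data. *Ann. Statist.* 48.

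Donald, S. and Newey, W. (1994). Series estimation of semilinear models. *J. Multivariate Anal.* 50.

Eftekhari, H., Banerjee, M. and Ritov, Y. (2021). Inference in high-dimensional single-index models under symmetric designs. *J. Mach. Learn. Res.* 22.

Hall, P. and Li, K.-C. (1993). On almost linearity of low dimensional projections from high dimensional data. *Ann. Statist.* 21.

Kaufman, R. (1968). On Hausdorff dimension of projections. *Mathematika* 15.

Koltchinskii, V. and Li, M. (2023). Functional estimation in high-dimensional and infinite-dimensional models. arXiv:2310.16129.

Lin, L., Su, F., Mou, W., Ding, P. and Wainwright, M. (2024). When is it worthwhile to jackknife? Breaking the quadratic barrier for Z-estimators. arXiv:2411.02909.

Ma, Y. and Zhu, L. (2013). Efficient estimation in sufficient dimension reduction. *Ann. Statist.* 41.

McKeague, I. and Sasieni, P. (1994). A partly parametric additive risk model. *Biometrika* 81.

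Robins, J., Li, L., Tchetgen Tchetgen, E. and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections* 2.

Robins, J., Tchetgen Tchetgen, E., Li, L. and van der Vaart, A. (2009). Semiparametric minimax rates. *Electron. J. Stat.* 3.

Sawaya, K., Uematsu, Y. and Imaizumi, M. (2024). High-dimensional single-index models: link estimation and marginal inference. arXiv:2404.17812.

Sun, Q., Zhu, R., Wang, T. and Zeng, D. (2019). Counting process-based dimension reduction methods for censored outcomes. *Biometrika* 106.

van der Vaart, A. and Wellner, J. (1996). *Weak Convergence and Empirical Processes*. Springer.

Xia, Y., Zhang, D. and Xu, J. (2010). Dimension reduction and semiparametric estimation of survival models. *J. Amer. Statist. Assoc.* 105.

Xu, J., Jia, Y., Chen, Y. and Chen, X. (2026). Finite-smoothing efficiency and inference in single-index models. arXiv:2611.22384.

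Zhao, G., Ma, Y., Lin, H. and Li, Y. (2023). Evaluation of transplant benefits with the U.S. Scientific Registry of Transplant Recipients by semiparametric regression of mean residual life. arXiv:2310.10048.

Zhao, G., Ma, Y. and Lu, W. (2022). Efficient estimation for dimension reduction with censored survival data. *Statist. Sinica* 32.

# Supplement

Section S1 derives the efficient score, Section S2 states the conditions and theorems, and Section S3 proves them.

## S1. Derivation of the efficient score

The score for $\theta$ is $\sum_j\int\psi_j\otimes X_l\,dM_j$. The scores for the hazards have the form $\sum_j\int f_j(t,U,W)\,dM_j$. Scores for the design are conditional expectations, given the data, of functions of $(X,W,C)$. They are orthogonal to the preceding integrals, which have mean zero given $(X,W,C)$.

Integrals from different strata are uncorrelated. Indeed, a patient enters at most one stratum $j\ge1$, and the stratum-0 integral is known at time zero of the post-transplant filtration. By the martingale isometry, removing the projection on the hazard scores therefore centers $X_l$ at $\mu_j$. This gives (2), with
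$$
J=\sum_jE\int Y_j\lambda_j\{\psi_j\otimes(X_l-\mu_j)\}^{\otimes2}dt .
$$
Since $\nabla_u\log\lambda=\nabla_u\partial_tm/(\partial_tm+1)-\nabla_um/m$ for a mean residual life function $m$, this is the efficient score of ZMLL.

## S2. Asymptotic properties and semiparametric efficiency

Let $\bar\mu_j(t,u)=E\{X_l\mid U=u,Y_j(t)=1\}$. The constant $L$ and a nondecreasing function $\kappa$, positive on $(0,\infty)$, do not depend on $n$.

**C1** (*covariates*). $|\theta_0|\le L$, and $E\exp\{(a^TX)^2/L^2\}\le2$ for all unit vectors $a$. The index $U$ has a density bounded by $L$, and so has $(U,W)$ on $\mathbb R^d\times[0,\tau]$.

**C2** (*hazards*). $(\lambda_N,\lambda_T)\in\mathcal H$.

**C3** (*information*). The eigenvalues of $J$ are at least $1/L$.

**C4** (*identifiability*). $\|g\{t,U(\theta),W\}-\lambda(t,U,W)\|\ge\kappa(|\theta-\theta_0|)$ for all $g\in\mathcal H$ and $|\theta|\le L$.

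**C5** (*waiting time*). $\sup_{|a|=1}\|a^T(\bar\mu-\mu)\|\to0$.

Each of the first two theorems uses one further condition.

**C6** (*spread*). Given $X_l$, the vector $X_u$ has a density bounded by $L$, and so has $(X_u,W)$ on $\mathbb R^d\times[0,\tau]$. For an independent copy $X_l'$, $\ \mathrm{pr}(|X_l-X_l'|^2\le p/L)\le n^{-12}$.

**C7** (*smoothness*). As functions of $u$, the hazards are $s$-smooth and $a^T\mu_j$ is $\nu$-smooth for all unit $a$, where $s\ge2$ and $\nu\ge1$. Also, $a^T\mu_j$ is $L$-Lipschitz in $w$. Here $s$-smooth means that the derivatives of order $\lceil s\rceil-1$ are Hölder continuous with exponent $s+1-\lceil s\rceil$ and constant $L$.

Conditions C3 and C4 make nonsingularity and identifiability uniform in $p$. Both are lower bounds on $L^2$ distances to sets of functions, so they persist, with other constants, when the design is reweighted by a measurable factor bounded away from zero. Section S3.4 verifies them in an example. Condition C5 says that rounding $W$ to precision $b=o(n^{-1/2})$ hardly changes the risk-set means, and it follows from C7. Condition C6 allows $X_l$ to be discrete. Its last part holds, for example, if $X_l$ has independent sub-Gaussian coordinates with variances bounded below and $p/\log n\to\infty$.

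We call $\hat\theta$ *efficient* along a sequence of laws if, for every sequence of unit vectors $a\in\mathbb R^q$,
$$
\sqrt n\,a^T(\hat\theta-\theta_0)=n^{-1/2}\sum_{i=1}^na^TJ^{-1}S_i+o_p(1),\qquad a^T\hat\Sigma a=a^TJ^{-1}a+o_p(1),
$$
and $\sqrt n\,a^T(\hat\theta-\theta_0)/(a^T\hat\Sigma a)^{1/2}\to N(0,1)$ in distribution.

**Theorem 1.** *Fix $d\ge1$, $\alpha<1$ and $\zeta>0$, and take $D\ge2/\zeta$. Suppose $p\le n^\alpha$ and the design satisfies C6 and the moment bound in C1. There is a Borel set $\mathcal B_n\subset\mathbb R^q$, depending on the law only through the design, such that:*

*(i) uniformly in $\theta_c\in\mathbb R^q$ and $\varsigma\ge n^\zeta\varepsilon_n$, the law $N(\theta_c,\varsigma^2\mathbf I/p)$ gives $\mathcal B_n$ probability $O(1/n)$;*

*(ii) $\hat\theta$ is efficient along every sequence of laws that have this design, satisfy C1–C5, and have $\theta_0\notin\mathcal B_n$.*

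For small $\zeta$ we have $n^\zeta\varepsilon_n\to0$, so a vanishing random perturbation moves any coefficient vector out of $\mathcal B_n$ with high probability. When $p\ge n^{1-2/\max(5,2d)}$, a perturbation of order $n^{-1/2+\zeta}$ in each coordinate is enough.

**Theorem 2.** *Assume C1–C4 and C7 with $\sigma=s+\nu>d$, and take $D\ge\max(s,\nu)$. If $p\le n/k^{7A}$, then $|\hat\theta-\theta_0|=O_p\{(p/n)^{1/2}\}$ and, for every sequence of unit vectors $a$,*
$$
a^T(\hat\theta-\theta_0)=\frac1n\sum_{i=1}^na^TJ^{-1}S_i+o_p(n^{-1/2})+O_p\{(k^{4A}p/n)^{\sigma/2}\}.
$$
*If $p=o(n^{1-1/\sigma}/k^{4A})$, then $\hat\theta$ is efficient.*

Theorem 2 holds along every sequence of laws satisfying its conditions, hence uniformly over them. The next theorem matches its rate up to logarithms.

**Theorem 3.** *Fix $d\ge1$, $s\ge2$ and $\nu\ge1$, and let $\sigma=s+\nu$. There are $L$, $\kappa$ and $c_0>0$ such that, for $d+2\le p\le n/2$,*
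$$
\liminf_{n\to\infty}\ \inf_{\check\beta}\ \sup\ \mathrm{pr}\Big[|\check\beta-\beta_{p1}|\ge c_0\max\Big\{n^{-1/2},\Big(\frac p{n\log n}\Big)^{\sigma/2}\Big\}\Big]\ge\frac13 .
$$
*The infimum is over all estimators of the $(p,1)$ entry of $\beta$, and the supremum is over the laws satisfying C1–C4 and C7. If $p/\log n\to\infty$, C6 may be imposed as well.*

## S3. Proofs of Theorems 1–3

We write $x\lesssim y$ for an inequality up to a constant free of $n$. The exponents in factors $k^{O(1)}$ and $k^{O(r+1)}$ depend only on $d$ and $D$, and not on $A$. We take $n$ large. In Sections S3.1–S3.3 we have $p\le n/k^{7A}$. With $\rho=\delta/h=k^{-A}$, this gives
$$
b\le\delta,\qquad (q/n)^{1/2}\le\delta,\qquad h\le\rho,\qquad m\pi_jh^d\gtrsim k^{2A-6}.\tag{S1}
$$
We choose $A$ so that $k^{O(1)}\rho\to0$ for each of the finitely many factors $k^{O(1)}$ below.

### S3.1. Four useful lemmas

**Lemma 1.** *Under C1–C4 there is a nonrandom sequence $o_n\to0$ such that, with probability tending to one,*
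$$
|\tilde\theta-\theta_0|\le\delta,\qquad \|(\tilde\psi-\psi)(t,U,W)\|\le o_n .
$$

*Proof.* Let $R(\theta,g)$ be the norm in C4, and let $f_j=g_j\{t,U(\theta),W\}-\lambda_j(t,U,W)$. The criterion (3), minus its value at the truth, equals $\sum_j(\int Y_jf_j^2dt-2\int f_j\,dM_j)$. This variable is bounded, with mean $R^2$ and variance $\lesssim R^2$.

Functions on a cube of side $2k$ with bounded values, bounded gradients and Lipschitz gradients have $\varepsilon$-entropy $\lesssim k^d\varepsilon^{-d/2}$ in the supremum norm (van der Vaart and Wellner, 1996, Theorem 2.7.1). Applying this on a grid of mesh of order $\varepsilon_n$ in $(t,w)$ shows that the product net has log-cardinality at most
$$
k^{O(1)}(p+\varepsilon_n^{-2-d/2})\le k^{O(1)}n\varepsilon_n^2 .
$$
By C1, some point of the net has $R\lesssim\varepsilon_n$. By Bernstein's inequality and a union bound, with probability tending to one every empirical criterion difference is within $R^2/2+k^{O(1)}\varepsilon_n^2$ of $R^2$. On that event $R(\tilde\theta,\tilde\lambda)\le k^{O(1)}\varepsilon_n\to0$. Then C4 gives $v=\tilde\theta-\theta_0\to0$, and hence $\|(\tilde\lambda-\lambda)(t,U,W)\|\to0$.

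We next pass to gradients. Fix a ball in $\mathbb R^d$ and $\epsilon>0$. There is a constant $c_\epsilon$ such that, on this ball,
$$
\int|\nabla f|^2\omega\le\epsilon+c_\epsilon\int f^2\omega
$$
whenever $0\le\omega\le L$ and $f$ and $\nabla f$ are bounded by $2L$ and $2L$-Lipschitz. Otherwise there are $f_i$ and $\omega_i$ with $\int f_i^2\omega_i\to0$ and $\int|\nabla f_i|^2\omega_i>\epsilon$. Along a subsequence, $f_i\to f$ in $C^1$ and $\omega_i\to\omega$ weakly. Then $f=0$ almost everywhere on $\{\omega>0\}$, so $\nabla f=0$ almost everywhere there, a contradiction.

Apply this inequality to the at-risk densities and integrate over $t$ and $w$. Since $U$ is uniformly tight, $\|\nabla_u\tilde\lambda-\nabla_u\lambda\|\to0$ uniformly on our event. This proves the second claim.

Taylor expansion and the fourth moment bound from C1 now give
$$
R(\tilde\theta,\tilde\lambda)=\|(\tilde\lambda-\lambda)(t,U,W)+\nabla_u\lambda^T\mathbb X^Tv\|+o(|v|).
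$$
The norm on the right is at least $\|v^T\{\nabla_u\lambda\otimes(X_l-\mu)\}\|\ge(v^TJv/L)^{1/2}\ge|v|/L$. Thus $|v|\le k^{O(1)}\varepsilon_n\le\delta$. ∎

From now on we condition on a pilot block satisfying the conclusions of Lemma 1, and put $\Psi=E\hat\Psi$. Splitting $dN_{ij}$ into $dM_{ij}$ and its compensator gives $\hat\Psi=\hat\Psi^{\rm mar}+\hat\Psi^{\rm com}$. For a random $r$-linear map $\Xi$ into $\mathbb R^q$, with $r=0$ meaning a vector, let
$$
\mathrm{sd}(\Xi)=\sup\{\mathrm{var}(c^T\Xi[v_1,\dots,v_r])^{1/2}:\ |c|=|v_1|=\dots=|v_r|=1\}.
$$

**Lemma 2.** *Under C1 and C2, for $|\theta-\theta_0|\le\delta$ and $0\le r\le k+1$,*
$$
|\partial^r\Psi(\theta)|+\sqrt n\,\mathrm{sd}\{\partial^r\hat\Psi^{\rm com}(\theta)\}\le k^{O(r+1)}h^{1-r},\qquad
\sqrt n\,\mathrm{sd}\{\partial^r\hat\Psi(\theta)\}\le k^{O(r+1)}h^{-r}.
$$

*Proof.* Fix $\theta$ and unit vectors $c,v_1,\dots,v_r$. Let $\mathcal E$ be the event that both of the following hold:

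- $|\mathbb X_i^Tv|\le k^2|v|$ for all $i$ and all $v\in\{c,v_1,\dots,v_r,\theta-\theta_0\}$;
- for each cell, at most $km\pi_jh^d$ patients have $|U_i-z|_\infty\le2h$ and, if $j\ge1$, $W_i\in\mathcal W_j$.

By C1, (S1) and the Chernoff bound, $\mathrm{pr}(\mathcal E^c)\le e^{-k^3}$. Every derivative of order $r$ considered below is bounded, for all $\theta$, by $n^{O(r+1)}(1+\max_i|X_i|)^{r+1}$. This bound has fourth moment $e^{O(k^2)}$. It justifies differentiating under the expectation, and makes the contribution of $\mathcal E^c$ to all first and second moments negligible.

Fix $t$ and put
$$
x_i=\tilde\psi_j(t,z,w_j)^T\mathbb X_i^Tc,\qquad y_i=\{\lambda_j(t,U_i,W_i)-\lambda_j(t,z,w_j)\}/h .
$$
Neither depends on $\theta$. By (4), the integrand of $c^T\hat\Psi^{\rm com}$ at time $t$ is
$$
h\sum_{j,z}\pi_jh^d\,\Phi(V_{jz}),\tag{S2}
$$
where
$$
V_{jz}=(G,V_1,V_2,V_3)=\frac{\sum_iK_{ijz}(\phi_{iz}\phi_{iz}^T,\ x_iy_i,\ x_i\phi_{iz},\ y_i\phi_{iz})}{m\pi_jh^d},
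$$
$$
\Phi(V)=\chi(k\det G)(V_1-V_2^TG^{-1}V_3).
$$

On $\mathcal E$, every patient contributing to $V_{jz}$ or its derivatives has $|U_i-z|_\infty\le2h$, $|x_i|\lesssim k^2$ and $|y_i|\lesssim1$. Hence a mixed derivative of $V_{jz}$ in $r'$ of the given directions is at most $k^{O(r'+1)}h^{-r'}$. If one patient is replaced and $\mathcal E$ still holds, this derivative changes by at most $k^{O(r'+1)}h^{-r'}/(m\pi_jh^d)$, and it changes in only a bounded number of cells.

By the adjugate formula, $\Phi$ is built from polynomials and the functions $\chi(y)$ and $\chi(y)/y$ at $y=k\det G$. Its derivatives of order $r'\le k+2$ are therefore at most $k^{O(r'+1)}$ when $|V|\le k^{O(1)}$. The chain rule is a sum over at most $r^r=k^{O(r)}$ set partitions, and $\sum_{j,z}\pi_jh^d\lesssim k^d$. It follows that on $\mathcal E$ the $r$th mixed derivative of (S2) is at most $k^{O(r+1)}h^{1-r}$. Replacing one patient changes it by at most $k^{O(r+1)}h^{1-r}/m$. The Efron–Stein inequality and integration over $t$ give the stated bounds for the mean and standard deviation of $\partial^r\hat\Psi^{\rm com}$.

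The same chain rule shows that on $\mathcal E$,
$$
\sum_z|c^T\partial^rH_{ijz}[v_1,\dots,v_r]|\le k^{O(r+1)}h^{-r}Y_{ij}(t).\tag{S3}
$$
These derivatives are predictable. So $\partial^r\hat\Psi^{\rm mar}$ has mean zero, and the martingale isometry bounds its sd by $k^{O(r+1)}h^{-r}m^{-1/2}$. Since $n/m\lesssim k^5$, the lemma follows. ∎

Let $Q_z=z+[-h,h]^d$. Call a cell *populated at $t$* if $E\{Y_j(t)I(U\in Q_z)\}\ge\pi_jh^d/k^2$. Define
$$
\eta^2=\sup_{|a|=1}\int\sum_{(j,z)\text{ populated}}\ \inf_{\deg P\le D}E\big[Y_j(t)I(U\in Q_z)\{a^T\bar\mu_j(t,U)-P(U)\}^2\big]dt .
$$
In the next two lemmas $s=2$, unless C7 is assumed with $s\le D$.

**Lemma 3.** *Assume C1–C5 and $\eta\to0$. Then*

*(a) $|\Psi(\theta_0)|\lesssim h^s\eta+b$;*

*(b) $\mathrm{sd}\{\hat\Psi(\tilde\theta)-m^{-1}\sum_{i\le m}S_i\}=o(m^{-1/2})$;*

*(c) $|\partial\Psi(\tilde\theta)+J|\to0$.*

*Proof.* Work at $\theta_0$, with a unit vector $c$ and $x_i$ as above. All bounds will be uniform in $c$. In each cell use the inner product $\langle x,y\rangle=m^{-1}\sum_iK_{ijz}x_iy_i$, with norm $|\cdot|_{jz}$. Let $\Pi$ be the projection on polynomials in $U_i$ of degree at most $D$. Note that $\sum_{j,z}|1|_{jz}^2\le2$.

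Condition on $\mathcal G_j=\sigma\{Y_{ij}(t),Y_{ij}(t)U_i:i\le m\}$. This fixes $\Pi$ and $\chi_{jz}$. The $x_i$ of the patients at risk remain independent, with means $\bar x_i=c^T\{\tilde\psi_j(t,z,w_j)\otimes\bar\mu_j(t,U_i)\}$.

The monomials are bounded by one on $[-1,1]^d$. So by Hadamard's inequality, $\chi_{jz}>0$ requires at least $m\pi_jh^d/(2k)$ patients at risk in $Q_z$. For an unpopulated cell this has probability at most $e^{-k^3}$. Therefore
$$
\int E\sum_{j,z}\chi_{jz}|\bar x-\Pi\bar x|_{jz}^2\,dt\lesssim\eta^2+n^{-2}.\tag{S4}
$$

*(a)* We have $c^T\Psi(\theta_0)=\int E\sum_{j,z}\chi_{jz}\langle x-\Pi x,\lambda_j\rangle dt$. Replacing $\lambda_j(t,U_i,W_i)$ by $\lambda_j(t,U_i,w_j)$ costs $O(b)$, by the Cauchy–Schwarz inequality. The new hazard values are $\mathcal G_j$-measurable, so $x$ may be replaced by $\bar x$. They are also within $O(h^s)$ of a polynomial on $Q_z$. Now (S4) and the Cauchy–Schwarz inequality give (a).

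*(b)* Let $H_{ij}^*=Y_{ij}\psi_j\otimes(X_{li}-\mu_j)$. We first show that
$$
\frac1m\sum_{i,j}E\int\{c^T(H_{ij}-H_{ij}^*)\}^2dt\to0.\tag{S5}
$$
By C5 we may replace $\mu_j$ by $\bar\mu_j$ in $H^*_{ij}$. Put $e_{ij}=\{\mathbf I_d\otimes(X_{li}-\bar\mu_j)\}^Tc$, so that $\sum_jE(Y_{ij}|e_{ij}|^4)\lesssim1$. The difference inside the braces is then
$$
\sum_z\chi_{jz}K_{ijz}\{\tilde\psi_j(t,z,w_j)-\psi_j\}^Te_{ij}
+\sum_z\chi_{jz}K_{ijz}(\bar x-\Pi x)_i
-\Big(Y_{ij}-\sum_z\chi_{jz}K_{ijz}\Big)\psi_j^Te_{ij}.
$$
The first term tends to zero in mean square by Lemma 1, because $\tilde\psi$ is bounded and Lipschitz.

By Jensen's inequality, the mean square of the second term is at most
$$
\int E\sum_{j,z}\chi_{jz}\{|\bar x-\Pi\bar x|_{jz}^2+|\Pi(x-\bar x)|_{jz}^2\}\,dt .
$$
The first part is covered by (S4). For the second, $\Pi$ has bounded rank, and expansion in an orthonormal basis of its range gives
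$$
E\{|\Pi(x-\bar x)|_{jz}^2\mid\mathcal G_j\}\lesssim m^{-1}E(\max_i|\mathbb X_i^Tc|^2\mid\mathcal G_j).
$$
There are $O\{k^d/(bh^d)\}$ cells, so this part is $O\{k^{d+1}/(mbh^d)\}=o(1)$.

For the third term it suffices to show that $\sum_jE(Y_{ij}-\sum_z\chi_{jz}K_{ijz})\to0$ uniformly in $t$. This sum equals $\sum_j\sum_{z\in h\mathbb Z^d}E\{(1-\chi_{jz})|1|^2_{jz}\}$, with $\chi_{jz}=0$ for $|z|_\infty>k$. Fix $R>1$ and $\epsilon>0$, and consider three kinds of pairs $(j,z)$.

- Those with $|z|_\infty>R$ contribute at most $2\,\mathrm{pr}(|U|_\infty>R-1)$.
- Those with $|z|_\infty\le R$ and $EK_{ijz}\le\epsilon\pi_jh^d$ contribute $O(R^d\epsilon)$.
- For the rest, $EG_{jz}=\int_{[-1,1]^d}\phi\phi^T\omega$ with $0\le\omega\le L$ and $\int\omega\ge\epsilon$. Such $\omega$ form a weakly compact set on which the determinant is continuous and positive, so $\det EG_{jz}$ is bounded below. The entries of $G_{jz}$ have variance $O\{(m\pi_jh^d)^{-1}\}=o(1)$. Hence $\mathrm{pr}(\chi_{jz}<1)\to0$ uniformly, and these pairs contribute $o(1)$ by the Cauchy–Schwarz inequality.

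Letting $n\to\infty$, then $\epsilon\to0$, then $R\to\infty$ proves (S5).

By (S5) and the martingale isometry, $\hat\Psi^{\rm mar}(\theta_0)-m^{-1}\sum_iS_i$ has sd $o(m^{-1/2})$. By Lemma 2, $\hat\Psi^{\rm com}(\theta_0)$ has sd at most $k^{O(1)}hn^{-1/2}$. Integrating the derivative along the segment shows that $\hat\Psi(\tilde\theta)-\hat\Psi(\theta_0)$ has sd at most $k^{O(1)}\rho n^{-1/2}$. This proves (b).

*(c)* Let $P_{jz}$ be the linear Taylor polynomial of $\lambda_j(t,\cdot,w_j)$ at $z$. By (4),
$$
\hat\Psi^{\rm com}(\theta)=\frac1m\sum_{i,j,z}\int H_{ijz}(t,\theta)\big[\lambda_j(t,U_i,W_i)-P_{jz}\{U_i(\theta)\}\big]dt .
$$
At $\theta_0$ the bracket is $O(h^2+b)$ for the contributing patients. Differentiating and using (S3) gives, for unit $v$,
$$
c^T\partial\Psi(\theta_0)v=-\frac1m\sum_{i,j}E\int c^TH_{ij}\,\nabla_u\lambda_j(t,U_i,W_i)^T\mathbb X_i^Tv\,dt+O\{k^{O(1)}(h+b/h)\}.
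$$
The remainder tends to zero by (S1). By (S5) we may replace $H_{ij}$ by $H_{ij}^*$, which turns the first term into $-c^TJv$. Finally, $|\partial\Psi(\tilde\theta)-\partial\Psi(\theta_0)|\le k^{O(1)}\rho$ by Lemma 2. ∎

**Lemma 4.** *Assume C1–C5 and $\eta\to0$. Then, unconditionally,*
$$
\hat\theta-\theta_0=\frac1n\sum_{i=1}^nJ^{-1}S_i+R_1+R_2,
$$
*where $|R_2|=O_p(h^s\eta+b)$ and $|R_1|=o_p\{(p/n)^{1/2}\}$. For every sequence of unit vectors $a$, $a^TR_1=o_p(n^{-1/2})$. If also $h^s\eta=o(n^{-1/2})$, then $\hat\theta$ is efficient.*

*Proof.* Functions without an argument are evaluated at $\tilde\theta$.

*Products of independent factors.* Let a random multilinear map $\Xi$ and a random vector $\xi$ be independent, and insert $\xi$ in one argument of $\Xi$. Conditioning on $\xi$ gives
$$
\mathrm{sd}(\Xi[\xi])^2\le\mathrm{sd}(\Xi)^2\{|E\xi|^2+q\,\mathrm{sd}(\xi)^2\}+|E\Xi|^2\mathrm{sd}(\xi)^2.\tag{S6}
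$$
Define $\mathcal N(\Xi)=\max\{|E\Xi|/\delta,\sqrt n\,\mathrm{sd}(\Xi)\}$. Since $q/n\le\delta^2$, (S6) implies
$$
\mathcal N(\Xi[\xi])\le2\delta\,\mathcal N(\Xi)\,\mathcal N(\xi).\tag{S7}
$$

*The matrices $\hat B_e$.* Let $\tilde J=-\partial\Psi$. The matrix $J$ is bounded by C1 and C2, so C3 and Lemma 3(c) give $|\mathbf I-\tilde J/k|\le1-1/(2Lk)$. Hence $B=E\hat B_e=k^{-1}\sum_{i\le k^3}(\mathbf I-\tilde J/k)^i$ satisfies
$$
|B-\tilde J^{-1}|\le1/n,\qquad |B-J^{-1}|\to0 .
$$
Let $s_1=\mathrm{sd}(\partial\hat\Psi)\le k^{O(1)}n^{-1/2}/h$. Then $2k^3qs_1^2\le k^{O(1)}\rho^2\le1$. By (S6) and induction, a product of $i\le k^3$ factors in $\hat B_e$ has squared sd at most $2is_1^2$. Thus
$$
\mathrm{sd}(\hat B_e)\le k^{O(1)}n^{-1/2}/h,\qquad \mathcal N(\hat B_e)\le k^{O(1)}/\delta.\tag{S8}
$$

*The trees.* Lemma 3(a) and $h^2\le\delta$ give $|\Psi(\theta_0)|\lesssim\delta$. Lemma 2 then gives $\mathcal N(\hat\Psi)\le k^{O(1)}$, and also $\mathcal N(\partial^r\hat\Psi)\le k^{O(r+1)}h^{1-r}/\delta$. By (S7) and (S8), there is $\Lambda=k^{O(1)}\ge1$ with
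$$
\mathcal N(\hat\Gamma_{e,0})\le\Lambda,\qquad\mathcal N(\hat\Gamma_{e,r})\le\Lambda^rh^{1-r}/\delta\quad(2\le r\le k).
$$
Apply (S7) along each edge of a tree with $l$ leaves. A leaf contributes a factor $\Lambda$, and a vertex with $r\ge2$ children contributes $(2\Lambda)^r\rho^{r-1}$. Over the internal vertices, $\sum r\le2l-2$ and $\sum(r-1)=l-1$. With $\Lambda_1=16(2\Lambda)^3$ we obtain
$$
\sum_{\mathfrak t\text{ with }l\text{ leaves}}\mathcal N\{\hat\xi(\mathfrak t)\}\le\Lambda_1^l\rho^{l-1}.\tag{S9}
$$
Since $\Lambda_1^2\rho\to0$, the tree sum in (5) has sd $o(n^{-1/2})$.

*The bias.* Let $\Gamma_r=B\partial^r\Psi/r!$ and $\mathcal T(x)=\Gamma_0+\sum_{r=2}^k\Gamma_r[x,\dots,x]$. Let $\xi(\mathfrak t)$ be the value of a tree with $\Gamma_r$ in place of $\hat\Gamma_{e,r}$. It is defined for every tree whose vertices have at most $k$ children. As in (S9), the sum of $|\xi(\mathfrak t)|$ over such trees with $l$ leaves is at most $\delta\Lambda_1^l\rho^{l-1}$.

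By independence, $\bar x=E\hat\theta-\tilde\theta$ is the sum of $\xi(\mathfrak t)$ over trees with at most $k$ leaves. Expanding $\mathcal T(\bar x)$ produces each of these trees once, together with distinct trees that have more than $k$ leaves. Hence
$$
|\bar x|\le2\Lambda_1\delta,\qquad|\mathcal T(\bar x)-\bar x|\le\delta\sum_{l>k}\Lambda_1^l\rho^{l-1}\le1/n .
$$
Now let $x_*=\theta_0-\tilde\theta$, and expand $\Psi(\theta_0)$ around $\tilde\theta$ to order $k$. By Lemma 2 the remainder is at most $k^{O(k)}h\rho^{k+1}\le1/n$. Multiplying the expansion by $B$ gives
$$
|\mathcal T(x_*)-x_*|\lesssim|\Psi(\theta_0)|+1/n .
$$
On $|x|\le2\Lambda_1\delta$ the map $\mathcal T$ has Lipschitz constant at most $\sum_{r\ge2}r\Lambda^r(2\Lambda_1\rho)^{r-1}\le1/2$. Therefore
$$
|E\hat\theta-\theta_0|=|\bar x-x_*|\lesssim h^s\eta+b .
$$
We take $R_2$ to be this conditional bias.

*The fluctuation.* We have
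$$
\hat\theta-E\hat\theta=B(\bar\Psi-\Psi)+(\hat B_{2k}-B)\bar\Psi+\sum_{\mathfrak t}\{\hat\xi(\mathfrak t)-\xi(\mathfrak t)\}.
$$
By (S6) and (S8), the second term has sd at most $k^{O(1)}\rho n^{-1/2}$. The third has sd $o(n^{-1/2})$. By Lemma 3(b) and $|B-J^{-1}|\to0$, the first differs from the main-block average of $J^{-1}S_i$ by a centered vector with sd $o(n^{-1/2})$. Unconditionally, that average differs from the full-sample average by another such vector. Any centered vector has mean squared norm at most $q\,\mathrm{sd}^2$. Markov's inequality and Lemma 1 now give the claims about $R_1$.

*Normality and variance estimation.* For unit $c$, $E(c^TS)^4\lesssim1$, because a patient has at most one jump, the hazards are bounded, and $X$ is sub-Gaussian. Also $a^TJ^{-1}a$ is bounded away from $0$ and $\infty$. So Lyapunov's theorem applies to the leading term.

Let $\hat c=\hat B_{2k}^Ta$. By (S8), $E|\hat c-B^Ta|^2\le k^{O(1)}\rho^2$, so $|\hat c-J^{-1}a|=o_p(1)$. Conditionally on $\hat c$, Lemma 3(b) shows that $\sqrt m\,\hat c^T(\hat\Psi_i-\Psi)$ equals the normalized sum of $a^TJ^{-1}S$ over main block $i$, up to an error with mean square $o_p(1)$. These normalized sums are independent and centered, with variance $a^TJ^{-1}a$ and bounded fourth moments. As $n_b\to\infty$, we get $a^T\hat\Sigma a=a^TJ^{-1}a+o_p(1)$. The final claim follows since $b=o(n^{-1/2})$. ∎

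### S3.2. Proof of Theorem 1

By Lemma 4, it suffices to construct $\mathcal B_n$ satisfying (i) such that $\eta=o(n^{-1/2})$ whenever $\theta_0\notin\mathcal B_n$.

*The exceptional set.* The indicators
$$
Y_0^\circ(t)=I(t\le W\wedge C),\qquad Y_j^\circ(t)=I(W\in\mathcal W_j,\ W+t\le C)
$$
depend only on $(W,C)$. Let $\pi_jg_{jt}(\cdot\mid X_l)$ be the conditional subdensity of $X_u$ on $\{Y_j^\circ(t)=1\}$. By C6, $0\le g_{jt}\le L$ and $\sum_j\pi_j\int g_{jt}^2\le2L$. Define
$$
F_{jt}(u;\theta)=E\{(1,X_l^T)^Tg_{jt}(u-\mathbb X^T\theta\mid X_l)\}.
$$
Put $\Omega=k/(n^\zeta\varepsilon_n)$. Let $F_{jt}^*$ be obtained from $F_{jt}$ by the Fourier multiplier $1-\chi\{|\omega|/(2\Omega)\}$, which equals one for $|\omega|\le\Omega$. Set
$$
\mathcal R(\theta)=\int\sum_j\pi_j\int_{\mathbb R^d}|F_{jt}-F_{jt}^*|^2\,du\,dt,\qquad\mathcal B_n=\{\theta:\mathcal R(\theta)>n^{-4}\}.
$$

Write $\hat g_{jt}$ for the Fourier transform of $g_{jt}$. The squared norm of the Fourier transform of $F_{jt}$ at $\omega$ is
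$$
E\Big[(1+X_l^TX_l')\,\hat g_{jt}(\omega\mid X_l)\,\overline{\hat g_{jt}(\omega\mid X_l')}\ e^{\mathrm i\theta^T\{\omega\otimes(X_l-X_l')\}}\Big].
$$
Under $\theta\sim N(\theta_c,\varsigma^2\mathbf I/p)$, the mean of the exponential has modulus $\exp\{-\varsigma^2|\omega|^2|X_l-X_l'|^2/(2p)\}$. Only $|\omega|>\Omega$ contributes to $\mathcal R$, and $\varsigma\Omega\ge k$. Plancherel's identity and the Cauchy–Schwarz inequality in $(j,\omega)$ give
$$
E_\theta\mathcal R(\theta)\lesssim E\Big\{|1+X_l^TX_l'|\,e^{-k^2|X_l-X_l'|^2/(2p)}\Big\}\lesssim n\{n^{-6}+e^{-k^2/(2L)}\}\lesssim n^{-5}.
$$
Markov's inequality proves (i).

*Polynomial approximation.* Let $\theta_0\notin\mathcal B_n$ and $|a|=1$. At $\theta_0$, let $f$ be the first entry of $F_{jt}$ and let $f_a=(0,a^T)F_{jt}$. Define $f^*$ and $f_a^*$ from $F_{jt}^*$ in the same way. Then
$$
\mu_j^\circ(t,u):=f_a(u)/f(u)=E\{a^TX_l\mid U=u,Y_j^\circ(t)=1\}.
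$$
Both $f$ and $f_a$ are bounded. Their starred versions are convolutions with a Schwartz kernel of width $1/\Omega$, so their derivatives of any fixed order $r$ are $O(\Omega^r)$. Moreover, $\Omega h=k^{2A+1}n^{-\zeta}$, so $(\Omega h)^{D+1}\le n^{-2}$.

In a populated cell, $\int_{Q_z}f\ge h^d/k^2$, because $Y_j\le Y_j^\circ$. We choose a polynomial $P$ according to two cases.

- If $\int_{Q_z}|f-f^*|\le h^d/(2k^2)$, then $f^*\gtrsim k^{-2}$ at some point of $Q_z$, and hence on all of $Q_z$ by the gradient bound. Take $P$ to be the Taylor polynomial of degree $D$ of $f_a^*/f^*$ at $z$.
- Otherwise take $P=0$. Then $\int_{Q_z}|f_a|\lesssim h^d\lesssim k^2\int_{Q_z}|f-f^*|$.

In both cases $|P|\le k^{O(1)}$ on $Q_z$, and
$$
\int_{Q_z}|f_a-fP|\le k^{O(1)}\Big\{\int_{Q_z}|F_{jt}-F_{jt}^*|+h^dn^{-2}\Big\}.
$$
Sum with weights $\pi_j$ and apply the Cauchy–Schwarz inequality on $|u|_\infty\le k+1$. This gives
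$$
\int\sum_{(j,z)\text{ populated}}E\{Y_j^\circ I(U\in Q_z)|\mu_j^\circ-P|\}\,dt\le k^{O(1)}n^{-2}.
$$
The same expression with $|\mu_j^\circ-P|^4$ is at most $k^{O(1)}$ by C1. By Hölder's inequality, the expression with $|\mu_j^\circ-P|^2$ is at most $k^{O(1)}n^{-4/3}$.

It remains to compare $\mu_j^\circ$ with $a^T\bar\mu_j$. By (1), $E\{Y_j(t)\mid X,W,C\}$ equals $Y_j^\circ(t)$ times a survival probability. For $j=0$ this probability depends only on $(t,U)$. For $j\ge1$, C2 shows that it is a function of $(t,U,w_j)$ times $1+O(b)$. So, given $U$, the conditional laws of $X_l$ on $\{Y_j=1\}$ and on $\{Y_j^\circ=1\}$ have density ratio $1+O(b)$. Hence $\|a^T\bar\mu-\mu^\circ\|\lesssim b$.

All these bounds are uniform in $a$, so $\eta\lesssim b+k^{O(1)}n^{-2/3}=o(n^{-1/2})$. ∎

### S3.3. Proof of Theorem 2

By C7, $a^T\bar\mu_j(t,u)$ is within $O(b)$ of $a^T\mu_j(t,u,w)$ for every $w\in\mathcal W_j$. This gives C5, and Taylor's theorem gives $\eta\lesssim h^\nu+b\to0$. Lemma 4 applies with $|R_2|=O_p(h^\sigma+b)$. Since $\sigma\ge3$ and $\sigma>d$, we have $\sigma/\max(5,2d)>1/2$. Therefore
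$$
h^\sigma+b\lesssim(k^{4A}p/n)^{\sigma/2}+o(n^{-1/2}).
$$
This proves the expansion and the efficiency statement.

For the norm bound, $p/n\le k^{-7A}$ and $\sigma\ge3$ imply $(k^{4A}p/n)^{\sigma/2}=o\{(p/n)^{1/2}\}$. The leading term in Lemma 4 has mean squared norm $\mathrm{tr}(J^{-1})/n\lesssim p/n$. ∎

### S3.4. Proof of Theorem 3

*Two families of laws.* Write $X=(X_u^T,V^T,X_p)^T$, where $V\in\mathbb R^{p'}$ with $p'=p-d-1$. Let $(X_u,V)$ be standard normal and $X_p\in\{-1,1\}$. Take $C=\tau$, $\lambda_T\equiv1$, and $W$ uniform on $(0,\tau)$ and independent of $X$. To a *link* $g$ with $|g|\le1/2$ we associate the hazard
$$
\lambda_N(t,u)=\frac{1+g(u)}{2\tau-\{1+g(u)\}t}.
$$
Without a transplant, death occurs before $\tau$ with probability $(1+g)/2$, and it is then uniform on $(0,\tau)$. The data can thus be generated, by a mechanism free of all parameters, from $X$ and a sign $y$ with $E(y\mid X)=g(\beta^TX)$. It suffices to prove the bound when $(X,y)$ is observed.

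Let $h_0>0$ be small, $\gamma=h_0^\sigma$, and $e_1=(1,0,\dots,0)^T\in\mathbb R^d$. Put
$$
G(u)=\frac1{8d}\sum_{e=1}^d\{\sin u_e+\sin(\sqrt2u_e)\},\qquad G_\pm(u)=\frac{G(u+\gamma e_1)\pm G(u-\gamma e_1)}2 .
$$
For $\vartheta\in\mathbb R^{p'}$ let $u=X_u+(\vartheta^TV)e_1$, and define two laws.

- **Law 0.** $X_p$ is a fair sign independent of $(X_u,V)$. The index is $u+\gamma X_pe_1$ and the link is $G$. Here $\beta_{p1}=\gamma$.
- **Law 1.** $E(X_p\mid X_u,V)=2h_0^{-s}G_-(u)\cos(u_1/h_0)$. The index is $u$ and the link is $G_+(u)+h_0^s\cos(u_1/h_0)$. Here $\beta_{p1}=0$.

*The conditions hold for $|\vartheta|\le1$ and small $h_0$.* Let $P^\circ$ be the covariate law under Law 0. Under Law 1 the covariate density relative to $P^\circ$ lies in $[1/2,3/2]$. So C1 holds for large $L$, as does C6 when $p/\log n\to\infty$. Both links have bounded Hölder norm of order $s\ge2$, which gives C2 and the hazard part of C7.

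The risk-set means equal $E(X_l\mid U)$. Put $v_0=1+|\vartheta|^2$. Under Law 0,
$$
E(X_p\mid U)=\tanh(\gamma U_1/v_0),\qquad E(V\mid U)=\vartheta\{U_1-\gamma E(X_p\mid U)\}/v_0 .
$$
Under Law 1, $E(V\mid U)=\vartheta U_1/v_0$, and $E(X_p\mid U)$ is $h_0^\nu\cos(U_1/h_0)$ times a bounded function with bounded derivatives. Hence C7 holds.

The probability of being at risk in stratum $0$ is bounded below for $t\le\tau/2$. So C3 and C4 may be checked in that stratum, with covariate law $P^\circ$. Under $P^\circ$,
$$
\mathrm{var}(a^TV+a_pX_p\mid U)=|a|^2-\frac{(a^T\vartheta)^2}{v_0}+\Big(a_p-\frac{\beta_{p1}a^T\vartheta}{v_0}\Big)^2\mathrm{sech}^2\Big(\frac{\beta_{p1}U_1}{v_0}\Big).
$$
This is $\gtrsim|a|^2+a_p^2$ for $|U|\le1$. The matrix $\int_{|u|\le1}\nabla G\nabla G^T$ is positive definite, and the gradient of the link tends uniformly to $\nabla G$ as $h_0\to0$. This gives C3 for large $L$, which we now fix.

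For C4, the pair $\{U(\theta),U\}$ involves at most $d+1$ linear forms in $V$. By rotation invariance we may take $V\in\mathbb R^{d+1}$. Adjoin the limiting case $h_0=0$. Then $(\theta,\vartheta,h_0)$ and the competing hazard in $\mathcal H$, with locally uniform convergence, range over a compact set, and the $L^2$ distance is continuous on it.

If this distance vanishes, then $g\{u+\mathbb X^T(\theta_0-\theta)\}$ does not depend on $X_l$, for any $u$. Unless $\theta=\theta_0$, the link $g$ then has a nonzero period. That is impossible, because $g$ contains the frequencies $1$ and $\sqrt2$ in every coordinate. Compactness now gives a function $\kappa$ free of $n$ and $p$.

*The term $n^{-1/2}$.* Compare Law 0 with $\vartheta=0$ at $\gamma=0$ and at $\gamma=cn^{-1/2}$. The chi-squared divergence per observation is $O(c^2/n)$. For small $c$ the total variation distance between the samples is at most $1/3$, and the two-point bound applies.

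*The second term.* We may assume that it is the larger one, so that $p\ge n^{2/3}$. Take $h_0^2=c_1p/(n\log n)$ for a small constant $c_1$, and draw $\vartheta\sim N(0,\mathbf I/n)$. Then $|\vartheta|\le1$ with probability tending to one. The two values of $\beta_{p1}$ differ by $\gamma=h_0^\sigma$. It therefore suffices to show that the two mixtures of $n$-sample laws have total variation distance $o(1)$.

Given $(X_u,V)$, the densities of $(X_p,y)$ relative to the uniform law on $\{-1,1\}^2$ are
$$
\begin{aligned}
f_0&=1+y(G_++X_pG_-),\\
f_1&=\{1+2X_ph_0^{-s}G_-\cos(u_1/h_0)\}\{1+yG_++yh_0^s\cos(u_1/h_0)\}.
\end{aligned}
$$
Since $2\cos^2x=1+\cos2x$, their difference is purely oscillatory:
$$
f_1-f_0=\sum_{j\in\{\pm1,\pm2\}}a_je^{\mathrm iju_1/h_0},
$$
where
$$
a_{\pm1}=\tfrac12yh_0^s+X_ph_0^{-s}G_-(1+yG_+),\qquad a_{\pm2}=\tfrac12X_pyG_- .
$$
The functions $f_0$ and $a_j$ are finite trigonometric sums in $u$ with bounded frequencies. The coefficients of $a_j$ are $O(h_0)$ because $\nu\ge1$, and $f_0\ge3/4$ for real $u$. Hence, for some constant $c_2$ and all real $v$,
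$$
\max\{|f_0(u+\mathrm ive_1)|,\ |a_j(u+\mathrm ive_1)|\}\le f_0(u)e^{c_2v^2}.\tag{S10}
$$
For $f_0$ and $|v|\le1$, this holds because $|f_0(u+\mathrm ive_1)|^2$ is even in $v$ with bounded second derivative. The other cases follow from the at most exponential growth in $|v|$.

Expand the difference of the $n$-sample densities as
$$
\prod_if_{1i}-\prod_if_{0i}=\sum_{\mathcal I\ne\emptyset}F_{\mathcal I},\qquad F_{\mathcal I}=\prod_{i\in\mathcal I}(f_{1i}-f_{0i})\prod_{i\notin\mathcal I}f_{0i},
$$
where $\mathcal I$ ranges over subsets of $\{1,\dots,n\}$. Put $k_0=\lfloor p'/(64\log n)\rfloor\to\infty$. We treat large and small sets separately.

*Large sets.* For fixed $\vartheta$, the variables $(f_{1i}-f_{0i})/f_{0i}$ are independent and centered under Law 0, with second moments at most $c_3h_0^2$. By orthogonality, the squared $L^1$ norm of $\sum_{|\mathcal I|>k_0}F_{\mathcal I}$ is at most
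$$
\sum_{l>k_0}\binom nl(c_3h_0^2)^l\le\sum_{l>k_0}\Big(\frac{ec_3nh_0^2}{k_0}\Big)^l\le2^{-k_0}
$$
when $c_1$ is small. Averaging over $\vartheta$ preserves this bound.

*Small sets.* The singular values of an $l\times l'$ standard Gaussian matrix with $l\le l'$ lie in $[\sqrt{l'}-\sqrt l-x,\ \sqrt{l'}+\sqrt l+x]$ with probability at least $1-2e^{-x^2/2}$ (Davidson and Szarek, 2001). By this and a union bound, with probability tending to one the matrix with rows $V_i^T$ has norm at most $3\sqrt n$, and every submatrix of at most $k_0$ rows has least singular value at least $\sqrt{p'}/2$. The $V_i$ have the same law under both mixtures, so we may restrict attention to this event.

Fix the data and a set $\mathcal I$ with $1\le|\mathcal I|\le k_0$. Then $F_{\mathcal I}$ is a sum of $4^{|\mathcal I|}$ terms, indexed by the choices $j_i\in\{\pm1,\pm2\}$ for $i\in\mathcal I$. For one such term put $\xi=\sum_{i\in\mathcal I}j_iV_i$, so that $|\xi|^2\ge p'|\mathcal I|/4$.

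The term is a trigonometric sum in $\vartheta$. In its integral against the Gaussian prior we may therefore shift the contour from $\vartheta$ to $\vartheta+\mathrm ix\xi$, for any $x>0$. The shift has three effects.

- The modulus of the prior density is multiplied by $\exp(nx^2|\xi|^2/2)$.
- The product of the factors $e^{\mathrm ij_iu_{i1}/h_0}$ has modulus $\exp(-x|\xi|^2/h_0)$.
- By (S10), the product of the other factors has modulus at most $\exp(9c_2nx^2|\xi|^2)\prod_if_{0i}$.

Let $c_4=1/2+9c_2$ and take $x=1/(2c_4nh_0)$. The modulus of the integral is then at most
$$
\exp\Big(-\frac{|\xi|^2}{4c_4nh_0^2}\Big)E_\vartheta\prod_if_{0i}\le n^{-2|\mathcal I|}\,E_\vartheta\prod_if_{0i}
$$
when $c_1$ is small. Summing over the terms and the sets gives
$$
\Big|E_\vartheta\sum_{1\le|\mathcal I|\le k_0}F_{\mathcal I}\Big|\le\{(1+4n^{-2})^n-1\}\,E_\vartheta\prod_if_{0i}.
$$
The right side integrates to $o(1)$ over the data.

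Thus the total variation distance between the mixtures tends to zero. Every estimator therefore errs by at least $\gamma/2$, with probability at least $1/2-o(1)$, under one of the constructed laws with $|\vartheta|\le1$. ∎
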